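# Pseudo-dimension of the Targets in Fitted Q-iteration with ReLU Networks and Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep fitted Q-iteration regresses on the maximum of a neural network over all actions. We determine the pseudo-dimension of these maxima for ReLU networks of width $W$ and depth $D\le W^{O(1)}$ with unrestricted weights. For $k$ continuous action coordinates it is $\Theta(kW^2D^2\log(2W/k))$, and for a uniform grid $\mathcal A$ of actions it is $\Theta(W^2D(\log|\mathcal A|+D\log W))$. As a consequence, reusing one batch of data can multiply the squared regression error by a factor of about $k$, and by no more.

## 1 Introduction

Batch reinforcement learning (RL) estimates the optimal action-value function of a Markov decision process (MDP) from recorded transitions. Fitted Q-iteration (Ernst et al., 2005) does so by repeated regression, and deep fitted Q-iteration (DFQI) uses feedforward neural networks (FNNs) as regressors (Fan et al., 2020). Kang et al. (2023) analyzed DFQI for continuously distributed states and actions, with explicit dependence on the dimension. Their networks have unrestricted weights, so their statistical bound rests on the VC-dimension (Bartlett et al., 2019).

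Their proof holds the previous iterate fixed, which is justified when every iteration receives a new batch. With a single batch, the target $\max_a\widehat Q_{j-1}(\cdot,a)$ also depends on the data. This raises the question we study: *how large is the class of these targets?*

Antos et al. (2007) observed that maximizing over infinitely many actions can turn a class of finite capacity into one of infinite capacity, and they replaced the maximum by a search over restricted policies. Haußmann et al. (2026) treat continuous actions for networks with norm constraints. Similar maxima occur in adversarial learning (Cullina et al., 2018). We know of no sharp bound for ReLU networks with unrestricted weights.

This work adds to the above in three respects: (1) We give matching upper and lower bounds on the pseudo-dimension of the targets, for continuous actions and for grids. (2) We reduce the bound on the logarithm of the growth function of a network with $p$ parameters on $m$ points from $O(pD\log m)$ (Bartlett et al., 2019) to $O(p\log m+pD\log p)$, which is what makes the dependence on depth sharp. (3) We identify, up to logarithms, the worst-case cost of reusing data in the regression step of DFQI.

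## 2 Method and Results

The upper bounds come from a count of adaptive sign tests (Theorem C.1), applied to the linear regions of a network in the action variable (Proposition C.1). The lower bounds come from networks whose maximizing action is the integer part of a stored number (Propositions C.2 and C.3). We then transfer both to DFQI (Propositions C.4 and C.5).

Let $\mathcal X=[0,1]^d$, let $\mathcal A\subseteq[0,1]^k$ be compact, and let $\mathcal F$ be the ReLU FNNs on $\mathcal X\times\mathcal A$ of width $W$ and depth $D$. Write $\overline{\mathcal F}$ for their truncations to $[-B,B]$. Given transitions $Z_i=(X_i,A_i,R_i,X_i')$ and a discount factor $\zeta$, DFQI obtains $\widehat Q_j\in\overline{\mathcal F}$ by minimizing

$$\widehat{\mathcal L}_j(Q)=\frac1n\sum_{i=1}^n\big(Q(X_i,A_i)-Y_i\big)^2,\qquad Y_i=R_i+\zeta\max_{a\in\mathcal A}\widehat Q_{j-1}(X_i',a).\tag{1}$$

Let $\mathcal T^*$ be the optimal Bellman operator and $\mu$ the law of $(X_i,A_i)$. The regression error and the approximation error are

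$$\varepsilon_j=\widehat Q_j-\mathcal T^*\widehat Q_{j-1},\qquad \delta=\sup_{Q'\in\overline{\mathcal F}}\inf_{Q\in\overline{\mathcal F}}\|Q-\mathcal T^*Q'\|_{L_2(\mu)}.$$

**Definition 2.1. (Greedy value class)** *Let $f^\vee(x)=\max_{a\in\mathcal A}f(x,a)$ and $\mathcal F^\vee=\{f^\vee:f\in\mathcal F\}$. The pseudo-dimension $\mathrm{Pdim}(\mathcal F^\vee)$ is the largest $m$ for which there are $(x_1,t_1),\dots,(x_m,t_m)\in\mathcal X\times\mathbb R$ such that $(1\{f^\vee(x_i)>t_i\})_{i\le m}$ takes all $2^m$ values.*

Throughout, $d\ge2$, $k\ge1$, $W\ge\max\{16,d+k\}$ and $D\ge6$. The letters $c,C$ denote positive absolute constants, and

$$\Lambda=kW^2D^2\log(2W/k),\qquad \Lambda_0=W^2D^2\log(WD).$$

The networks themselves satisfy $\mathrm{Pdim}(\mathcal F)\le C\Lambda_0$ (Bartlett et al., 2019). Our main result is the following.

**Theorem 2.1.** *(i) If $\mathcal A=[0,1]^k$, then*

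$$c\Lambda\le\mathrm{Pdim}(\mathcal F^\vee)\le C(\Lambda+\Lambda_0).$$

*(ii) If $\mathcal A=\{0,1/r,\dots,1\}^k$ for an integer $r\ge1$, then*

$$cW^2D\,[\log|\mathcal A|+D\log W]\le\mathrm{Pdim}(\mathcal F^\vee)\le CW^2D\,[\log|\mathcal A|+D\log(WD)].$$

*The last upper bound holds for every finite $\mathcal A$.*

Since $k\log(2W/k)\ge\log W$, both pairs of bounds match up to constants when $D\le W^{O(1)}$. This includes the choice $W\asymp D$ of Kang et al. (2023). For larger $D$ a logarithmic gap remains, as it does for $\mathrm{Pdim}(\mathcal F)$ in Bartlett et al. (2019).

Ignoring logarithms, each parameter contributes $k+D$ to the pseudo-dimension on a grid of polynomial resolution, and $kD$ on the continuum. Up to $W^D$ discrete actions cost only a constant factor. On the other hand, a sufficiently fine grid gives a larger pseudo-dimension than the continuum.

The standard counting methods fall short of these upper bounds. Enumerating all activation patterns, as in Goldberg & Jerrum (1995), gives $O(W^3D^2)$. Counting one layer at a time, as in Bartlett et al. (2019), gives $O(kW^2D^3\log(WD))$. For $k=1$ and $D=W$, both bounds are at least of order $W^5$, while the true order is $W^4\log W$.

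**Theorem 2.2.** *Let $\mathcal A=[0,1]^k$ and $n\ge3$, and run Algorithm 1 on a single batch.*

*(i) Suppose that $\{Z_i\}$ is stationary and $\beta$-mixing with $\beta_m\le\bar\beta\exp(-bm^\eta)$, where $\bar\beta,b,\eta>0$. Then for every $j$,*

$$\mathbb E\|\varepsilon_j\|_{L_2(\mu)}^2\le3\delta^2+C_1B^2\,\frac{(\Lambda+\Lambda_0)(\log n)^{1+1/\eta}}n,$$

*where $C_1$ depends only on $\bar\beta,b,\eta$. If each iteration uses an independent batch, the term $\Lambda$ can be deleted.*

*(ii) For every $j\ge2$ there is an MDP with $\delta=0$, absolutely continuous $\mu$ and independent pairs $(X_i,A_i)$, and there is a choice of exact minimizers $\widehat Q_1,\dots,\widehat Q_{j-1}$ starting from $\widehat Q_0=0$, such that every choice of $\widehat Q_j$ satisfies*

$$\mathbb E\|\varepsilon_j\|_{L_2(\mu)}\ge c\zeta B\min\{1,\sqrt{\Lambda/n}\}-CB\sqrt{\Lambda_0/n}.$$

By (i), data reuse changes the bound by at most a factor $Ck$, so a prefactor that is polynomial in the dimension remains polynomial. By (ii), the loss can occur. For example, take $k=\lfloor W/2\rfloor$, $D=W$ and $n=\lceil\Lambda\rceil$, and let $W\to\infty$. The error tends to zero with independent batches, but it can stay bounded away from zero with one batch.

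Theorem 2.2 has three limitations. Part (i) uses the $\beta$-mixing condition of Antos et al. (2007), which is stronger than the $\alpha$-mixing condition of Kang et al. (2023). Part (ii) breaks ties unfavorably, so it restricts guarantees that cover all minimizers. Both parts concern the regression error, and a bound on the loss of the greedy policy would need a further coverage condition.

## 3 Conclusion

Maximizing a ReLU network over $k$ continuous action coordinates multiplies its pseudo-dimension by $k$, up to a logarithm. The same factor is the worst-case cost of data reuse in the regression step of DFQI. It can be reduced by maximizing over a coarse grid. It disappears if the weights are polynomially bounded, because sup-norm covers (Ou & Bölcskei, 2024) pass through the maximum unchanged.

## References

András Antos, Csaba Szepesvári, and Rémi Munos. Fitted Q-iteration in continuous action-space MDPs. *Advances in Neural Information Processing Systems*, 20, 2007.

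Peter Bartlett, Vitaly Maiorov, and Ron Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

Peter Bartlett, Nick Harvey, Christopher Liaw, and Abbas Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

Olivier Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 2002.

Victor Chernozhukov, Denis Chetverikov, and Kengo Kato. Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42, 2014.

Daniel Cullina, Arjun Bhagoji, and Prateek Mittal. PAC-learning in the presence of adversaries. *Advances in Neural Information Processing Systems*, 31, 2018.

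Damien Ernst, Pierre Geurts, and Louis Wehenkel. Tree-based batch mode reinforcement learning. *Journal of Machine Learning Research*, 6, 2005.

Jianqing Fan, Zhaoran Wang, Yuchen Xie, and Zhuoran Yang. A theoretical analysis of deep Q-learning. In *Learning for Dynamics and Control*, 2020.

Jürgen Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

Paul Goldberg and Mark Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Larry Guth and Nets Katz. On the Erdős distinct distances problem in the plane. *Annals of Mathematics*, 181, 2015.

David Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

Manuel Haußmann, Mustafa Mert Çelikok, and Melih Kandemir. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.

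Max Hopkins, Daniel Kane, Shachar Lovett, and Gaurav Mahajan. Point location and active learning: Learning halfspaces almost optimally. In *Foundations of Computer Science*, 2020.

Lican Kang, Han Yuan, and Chang Zhu. Error analysis of fitted Q-iteration with ReLU-activated deep neural networks. *ICLR Tiny Papers*, 2023.

Weigutian Ou and Helmut Bölcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.

Richard Pollack and Marie-Françoise Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*, 316, 1993.

Matus Telgarsky. Benefits of depth in neural networks. In *Conference on Learning Theory*, 2016.

David Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15, 1987.

Hugh Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

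Bin Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22, 1994.

## A Background and Notations

### A.1 Markov Decision Process

The MDP has transition kernel $P$, rewards in $[0,R_{\max}]$ and discount factor $\zeta\in(0,1)$. We take $B\ge R_{\max}/(1-\zeta)$, so that $|Y_i|\le B$. The optimal Bellman operator is

$$\mathcal T^*Q(x,a)=\mathbb E[R\mid x,a]+\zeta\int Q^\vee(x')\,P(dx'\mid x,a).$$

The batch is a stationary trajectory, with $X_i'=X_{i+1}$. The coefficient $\beta_m$ is the supremum over $t$ of the total variation distance between the joint law of $(Z_i)_{i\le t}$ and $(Z_i)_{i\ge t+m}$ and the product of their laws.

### A.2 ReLU-activated Feedforward Neural Networks

Let $\rho(t)=\max\{t,0\}$. A member of $\mathcal F$ has $D$ hidden layers of $W$ units with activation $\rho$, followed by an affine output. Its parameter $\theta$ ranges over all of $\mathbb R^p$, where $p\le3W^2D$. Narrower and shallower networks also belong to $\mathcal F$, because $t=\rho(t)-\rho(-t)$. One unit suffices to carry a nonnegative number through a layer. Truncation commutes with the maximum over actions and does not increase the pseudo-dimension.

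### A.3 Other Notations and Standard Facts

We write $\mathbb P_n$ for the empirical mean, and $\|\cdot\|$ for the Euclidean norm of a vector or the $L_2(\mu)$ norm of a function. Suprema over networks can be restricted to rational parameters and are therefore measurable. We use five known facts.

**(F1)** Take $t$ polynomials of degree at most $\Delta$ on $\mathbb R^p$. They realize at most $(C\Delta\max\{1,t/p\})^p$ sign vectors in $\{-1,0,1\}^t$. The same bound holds for the number of connected components of the set on which none of them vanishes (Warren, 1968; Pollack & Roy, 1993).

**(F2)** Suppose a countable family of events has VC-dimension at most $v$, where $v\ge1$, and each event has probability at least $1/7$. With positive probability, an independent sample of size $\lceil Cv\rceil$ meets every event (Blumer et al., 1989).

**(F3)** A class with values in $[-B,B]$ and pseudo-dimension at most $v$ has $L_2$ covering numbers at most $(C/\epsilon)^{2v}$ at radius $\epsilon B$, for $\epsilon\le1$ and under every probability measure (Haussler, 1995).

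**(F4)** Suppose a class $\mathcal H$ is bounded by $M$ and has $L_2$ covering numbers at most $(C/\epsilon)^v$ at radius $\epsilon M$ under every probability measure. Take $N\ge2$ i.i.d. observations and $t\ge1$, and put $u=(v\log N+t)/N$. With probability at least $1-e^{-t}$,

$$|\mathbb P_Nh-\mathbb Eh|\le C\big(\sqrt{u\,\mathbb Eh^2}+Mu\big)\quad\text{for all }h\in\mathcal H.$$

This combines Corollary 5.1 of Chernozhukov et al. (2014) with the inequality of Bousquet (2002) and a union bound over dyadic values of $\sqrt{\mathbb Eh^2}$ in $[M/N,M]$.

**(F5)** The law of $N$ observations of a stationary process, spaced $\ell$ apart, is within total variation distance $N\beta_\ell$ of the law of an i.i.d. sample (Yu, 1994).

## B DFQI Algorithm

We allow a small tolerance because the infimum over networks need not be attained. All choices are assumed to be measurable.

**Algorithm 1** DFQI with a single batch

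1. Input: $\{Z_i\}_{i=1}^n$ and $\widehat Q_0\in\overline{\mathcal F}$.
2. For $j=1,\dots,J$, form the targets in (1) and choose $\widehat Q_j\in\overline{\mathcal F}$ with $\widehat{\mathcal L}_j(\widehat Q_j)\le\inf_{\overline{\mathcal F}}\widehat{\mathcal L}_j+B^2/n$.
3. Output: $\widehat Q_J$ and its greedy policy.

## C Capacity and Error Analysis

The usual method settles the first layer for all inputs, then the second layer, and so on. It pays $p$ times the logarithm of the number of tests at each of the $D$ layers. Here that number is exponential in $kD$, since every linear region in the action variable has its own tests.

We instead let the regions advance through the layers at different speeds. Each round settles most of the pending tests, and the rest wait for the next round. The logarithm of the number of tests is then paid only once.

**Definition C.1. (Test forest)** *A test forest on $\mathbb R^p$ of order $s$ and degree $\Delta$ is a finite rooted forest with levels $0,\dots,D$. Each node at a level below $D$ carries at most $s$ polynomials of degree at most $\Delta$. It also carries a rule that, given their signs, selects at most $s$ of its children. A parameter $\theta$ visits all roots and, recursively, the children selected by the signs at $\theta$. The set of visited nodes is denoted by $T(\theta)$.*

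One round uses the following partition. It resembles the polynomial partitions of Guth & Katz (2015), and we give a proof because the dependence on $p$ matters. The normalization in Step 1 is that of Tyler (1987) and Forster (2002). Hopkins et al. (2020) used it for point location among hyperplanes.

**Lemma C.1.** *Let $\nu$ be an absolutely continuous probability measure on $\mathbb R^p$, let $\Delta\ge1$ be an integer, and let $\kappa\in(0,1)$. There are at most $(2p\Delta/\kappa)^{Cp}$ disjoint connected open cells, covering $\mathbb R^p$ up to a null set, with the following property. For each nonzero polynomial $g$ of degree at most $\Delta$, the cells that meet $\{g=0\}$ have total $\nu$-measure at most $\kappa$.*

*Proof.* Let $r=\lceil4p\Delta/\kappa\rceil$. Let $\mathcal P_r$ be the space of polynomials of degree at most $r$, of dimension $N=\binom{p+r}p$.

*Step 1: normalization.* We find a basis $e=(e_1,\dots,e_N)$ of $\mathcal P_r$ for which $u(\theta)=e(\theta)/\|e(\theta)\|$ satisfies

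$$\int uu^\top d\nu=I/N.\tag{2}$$

Let $v(\theta)$ be the vector of monomials divided by its norm. For every unit vector $w$ we have $\nu\{\langle w,v\rangle=0\}=0$. By compactness of the sphere, some $\tau\in(0,1)$ satisfies $\nu\{|\langle w,v\rangle|\le\tau\}\le1/(2N)$ for all unit $w$.

Put $\Psi(M)=\int\log\|Mv\|\,d\nu$ for matrices with $\det M=1$. Let $\sigma\ge1$ be the largest singular value of $M$. Then $\|Mv\|\ge\sigma^{-(N-1)}$ everywhere, and $\|Mv\|\ge\sigma\tau$ outside a set of measure at most $1/(2N)$. Hence $\Psi(M)\ge\log\tau+\frac12\log\sigma$, and $\Psi$ has a minimizer $M$.

Let $e$ be $M$ times the vector of monomials. Differentiating $\Psi(\exp(tH)M)$ at $t=0$ gives $\int u^\top Hu\,d\nu=0$ for every symmetric $H$ of trace zero. This proves (2).

*Step 2: the cells.* For rational $\theta,\theta'$ with $\|u(\theta)-u(\theta')\|>1/2$, consider

$$\{w\in\mathbb R^N:\langle w,e(\theta)\rangle\langle w,e(\theta')\rangle<0\}.$$

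Its standard Gaussian measure is the angle between $u(\theta)$ and $u(\theta')$ divided by $\pi$, which exceeds $1/7$. For fixed $w$, the defining expression has degree at most $2r$ in the $2p$ variables $(\theta,\theta')$. By (F1), these sets have VC-dimension at most $Cp\log r$. By (F2), there are $t\le Cp\log r$ nonzero vectors $w_1,\dots,w_t$ such that every one of these sets contains some $w_i$.

The cells are the components of the set where no $\langle w_i,e(\theta)\rangle$ vanishes. By (F1) there are at most $(Cr\log r)^p$ of them. Within a cell, $\|u(\theta)-u(\theta')\|\le1/2$ holds for rational points, and hence for all points.

*Step 3: cells meeting a zero set.* If $g(\theta)=0$, then $u(\theta)$ is orthogonal to the coefficient vector, in the basis $e$, of every member of $g\mathcal P_{r-\Delta}$. So $u(\theta)$ lies in a subspace $E_g$ with

$$\frac{\dim E_g}N=1-\prod_{i=1}^p\Big(1-\frac\Delta{r+i}\Big)\le\frac{p\Delta}r.$$

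Let $\Pi$ be the orthogonal projection onto $E_g$. By Step 2, $\|\Pi u\|\ge1/2$ throughout every cell that meets $\{g=0\}$. By (2), these cells have total measure at most $4\int\|\Pi u\|^2d\nu=4\dim E_g/N\le\kappa$. □

**Theorem C.1.** *For a test forest with $m$ roots,*

$$\log\big|\{T(\theta):\theta\in\mathbb R^p\}\big|\le Cp\,[\log m+D\log(2p\Delta s)].$$

*Proof.* Choose one parameter for each value of $T$, say $\theta_1,\dots,\theta_N$. Take $\tau>0$ smaller than every nonzero $|g(\theta_i)|$, where $g$ ranges over the polynomials of the forest. Replace each $g$ by the pair $g-\tau$, $g+\tau$. These do not vanish at any $\theta_i$, and their signs there determine the sign of $g$. Adapt the rules accordingly.

Each node now carries at most $2s$ nonzero polynomials, and $T$ is constant near each $\theta_i$. Draw $\theta$ uniformly from the union of small balls of equal radius around the $\theta_i$. Then $T(\theta)$ is uniform on $N$ values.

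Put $S=2p\Delta s$, $\kappa=1/(4sS)$ and $\lambda=2sS\le S^2$. We reveal information about $\theta$ in rounds and maintain a set of *pending* nodes, initially the roots. In each round, apply Lemma C.1 to the conditional law of $\theta$ given the earlier rounds, and reveal the cell containing $\theta$. This conditional law is absolutely continuous, since we condition on an event of positive probability. A round has at most $S^{Cp}$ outcomes.

If no polynomial of a pending node vanishes on the revealed cell, then its signs are constant on that cell. The node is then *settled* and removed, and its selected children become pending unless they lie at level $D$. Given the earlier rounds, each pending node fails to be settled with probability at most $2s\kappa=1/(2S)$.

Give a node at level $\ell$ the weight $\lambda^{D-\ell}$, and let $\Phi_t$ be the total pending weight after $t$ rounds. The selected children of a node weigh at most $s/\lambda=1/(2S)$ times as much as the node. Therefore

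$$\mathbb E\Phi_{t+1}\le S^{-1}\mathbb E\Phi_t,\qquad\Phi_0\le mS^{2D}.$$

After $t=2D+\lceil\log(2m)/\log S\rceil$ rounds, no node is pending with probability at least $1/2$. On that event the revealed cells determine $T(\theta)$. Thus at most $S^{Cpt}$ values of $T$ have total probability at least $1/2$, and $N\le2S^{Cpt}$. □

### C.1 Upper Bounds on the Pseudo-dimension

We need a standard property of linear inequalities.

**Lemma C.2.** *Require each coordinate of $Ga+h$ to be positive, nonnegative or nonpositive, in a prescribed way. Whether some $a\in\mathbb R^k$ meets these requirements depends only on the signs of the square minors of $[G\ h]$.*

*Proof.* Negate the rows that are required to be nonpositive. Homogenize the system by appending the strict row $(0,\dots,0,1)$, and call the resulting matrix $M$. The signs of its minors are determined by those of $[G\ h]$.

By Motzkin's transposition theorem, the system is infeasible exactly when some $y\ge0$ with $y^\top M=0$ is positive on a strict row. We may take $y$ on an extreme ray of this cone, so that its support is a minimal dependent set of rows. The signs of the minors determine these sets. By Cramer's rule, they also determine the signs of the coefficients of each such dependence, up to a common factor. □

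**Proposition C.1.** *The upper bounds of Theorem 2.1 hold.*

*Proof.* Fix $(x_i,t_i)_{i\le m}$, and let $\Gamma$ be the number of vectors $(1\{f_\theta^\vee(x_i)>t_i\})_{i\le m}$. To *freeze* layer $\ell$ at a pattern $\sigma_\ell\in\{0,1\}^W$ means to replace its activation by coordinatewise multiplication by $\sigma_\ell$.

*Continuous actions.* The nodes at level $\ell$ are the tuples $(i,\sigma_1,\dots,\sigma_\ell)$. At such a node, fix the state $x_i$ and freeze the first $\ell$ layers. The input to layer $\ell+1$ is then $G(\theta)a+h(\theta)$, where the entries of $G$ and $h$ are polynomials of degree at most $D+1$.

For $\ell<D$, the node carries all square minors of $[G\ h]$, which have degree at most $\Delta=(k+1)(D+1)$. It selects the children whose last pattern equals $1\{Ga+h>0\}$ for some $a\in\mathbb R^k$. By Lemma C.2, this selection depends only on the signs of the minors.

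A matrix with $r\ge k$ rows and $k+1$ columns has fewer than $\binom{r+k+1}{k+1}\le(3er/k)^{2k}$ square minors. By (F1), applied in the variable $a$, at most $(CW/k)^k$ children are selected. The forest therefore has an order $s$ with $\log s\le Ck\log(2W/k)$.

Next, $f_\theta^\vee(x_i)>t_i$ holds exactly when, for some visited node $(i,\sigma_1,\dots,\sigma_D)$, the following linear system in $a$ is feasible:

- $a\in[0,1]^k$;
- in the frozen network, each unit has positive input if its pattern entry is $1$, and nonpositive input otherwise;
- the frozen output exceeds $t_i$.

Indeed, the true activation patterns of a maximizing action form a visited path. Conversely, the frozen and true networks agree at any solution of the system.

Once $T(\theta)$ is fixed, there are at most $ms^D$ such systems. Each has at most $2WD$ rows, and so at most $(6eWD/k)^{2k}$ minors. By Lemma C.2, the signs of all these minors determine the $m$ labels. Theorem C.1 followed by one use of (F1) gives

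$$\log\Gamma\le Cp\,[\log m+Dk\log(2W/k)+D\log(WD)].$$

If $\Gamma=2^m$, then $p\le3W^2D$ yields $m\le C(\Lambda+\Lambda_0)$.

*Finite actions.* Use one root for each pair $(i,a)$. A node carries the $W$ inputs to the next layer and selects the single child with the resulting pattern. Once $T(\theta)$ is fixed, the labels are determined by the signs of $m|\mathcal A|$ polynomials of degree at most $D+1$. Hence

$$\log\Gamma\le Cp\,[\log(m|\mathcal A|)+D\log(WD)],\tag{3}$$

and setting $\Gamma=2^m$ gives the claim. □

For $|\mathcal A|=1$, inequality (3) is the growth function bound stated in the introduction.

### C.2 Lower Bounds on the Pseudo-dimension

We store labels in the digits of weights, as in Bartlett et al. (1998; 2019), and use the sawtooth functions of Telgarsky (2016). To read a distant digit, a network must first remove all the earlier ones. Here the maximizing action supplies those earlier digits in $k$ pieces, and the network checks the pieces in parallel.

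Put $w=\lfloor W/8\rfloor\ge2$ and $L=\lfloor(D-2)/4\rfloor\ge1$.

**Lemma C.3.** *Let $H>0$ and $\omega_0,\dots,\omega_{Lw^2-1}\in[0,1]$. Some network $y$ of width $2w+5$ and depth $3L$ satisfies $y(u,t)=t\omega_u$ for all integers $0\le u<Lw^2$ and all $t\in[0,H]$.*

*Proof.* Three units in every layer carry $u$, $t$ and a running sum. For each $b=0,\dots,L-1$, put $v=u-bw^2$ and use the following three layers.

The first has units $\rho(v-iw+1)$ and $\rho(v-iw)$ for $0\le i\le w$. Their differences are $s_i=1\{v\ge iw\}$. Thus $r_i=s_i-s_{i+1}$ and $v'=v-w\sum_{i=1}^{w-1}s_i$ are affine in the outputs of this layer.

The second has units $\rho(t-H(1-r_i))=tr_i$ for $0\le i<w$, and $\rho(v'-j)$ for $-1\le j\le w$. Second differences of the latter give $c_j=1\{v'=j\}$ for $0\le j<w$.

The third has units

$$\rho\Big(\sum_{i=0}^{w-1}\omega_{bw^2+iw+j}\,tr_i-H(1-c_j)\Big),\qquad0\le j<w.$$

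Their sum is $t\omega_u$ if $0\le v<w^2$, and zero otherwise. Add it to the running sum. □

Given an integer $K\ge2$, let $N=\lfloor\log_4K\rfloor+1$ and define the $Lw^2N$ states

$$x_{u,j}=\big(u/(Lw^2),\,4^{j-N},\,0,\dots,0\big),\qquad0\le u<Lw^2,\quad0\le j<N.$$

Let $E$ be any subset of these states, and put $\omega_u=\frac12\sum_{j=0}^{N-1}4^{-j}1\{x_{u,j}\notin E\}$. After rescaling the inputs, Lemma C.3 gives a network with $y(x_{u,j})=4^j\omega_u\in[0,K)$. The fractional part of this number lies in $[0,1/6]$ if $x_{u,j}\in E$, and in $[1/2,2/3]$ otherwise. So, at each of these states $x$,

$$\operatorname{dist}\big(y(x),\{0,\dots,K-1\}\big)\le\tfrac16\ \text{ if }x\in E,\qquad\operatorname{dist}(y(x),\mathbb Z)\ge\tfrac13\ \text{ if }x\notin E.\tag{4}$$

For an integer $q\ge1$, let $\psi_q(t)=\operatorname{dist}(qt,2\mathbb Z)$ on $[0,1]$. One layer of $q$ units computes $\psi_q$, and $\psi_q\circ\psi_{q'}=\psi_{qq'}$.

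**Proposition C.2.** *Let $\mathcal A=[0,1]^k$. There are an even number $m\ge c\Lambda$, disjoint cubes $U_1,\dots,U_m\subset\mathcal X$, and a continuous, almost everywhere positive function $g\ge0$ on $\mathcal A$ with the following property. For each set of these cubes and each $\tau>0$, some $f\in\mathcal F$ with values in $[0,1]$ satisfies:*

- *$f^\vee=1$ on the chosen cubes and $f^\vee=0$ on the other cubes;*
- *$f(x,a)=0$ whenever $g(a)\ge\tau$.*

*Proof.* Let $k'=\min\{k,w\}$, $q=2\lfloor w/k'\rfloor$, $r=q^L/2$ and $K=(r+1)^{k'}$. Define

$$g(a)=\sum_{i=1}^{k'}\psi_{2r}(a_i),\qquad I(a)=\sum_{i=1}^{k'}(r+1)^{i-1}ra_i.$$

A network of width $2w+1$ and depth $L$ computes both. We have $g(a)=0$ exactly when $ra_1,\dots,ra_{k'}$ are integers. On that set, $I$ takes exactly the values $0,\dots,K-1$.

For a subset $E$, take $y$ as in (4) and put

$$\varphi(x,a)=4-15\,|y(x)-I(a)|-Mg(a),\qquad f=\rho(\varphi)-\rho(\varphi-1).\tag{5}$$

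This network has width at most $4w+6\le W$ and depth $3L+2\le D$. If $x\in E$, some action with $g(a)=0$ gives $\varphi(x,a)\ge3/2$. If $x$ is one of the remaining states, then $\varphi(x,a)\le-1$ wherever $g(a)=0$. By compactness, $\max_a\varphi(x,a)<0$ for all large $M$.

There are finitely many sets $E$, so one value $M_0$ serves for all of them. By continuity, we can choose disjoint cubes containing the states, on each of which $\max_{g(a)=0}\varphi>1$ or $\max_a\varphi<0$ persists for every $E$. Both inequalities remain true for all $M\ge M_0$. Taking also $M\ge4/\tau$ gives the second property.

Finally, $r+1\ge q^{L/2}$, so $N\ge cLk'\log q$. If $k\le w$, then $q\ge\max\{2,w/k\}$. If $k>w$, then $k'\log q=w\log2$. In both cases $k'\log q\ge ck\log(2W/k)$. Hence there are $Lw^2N\ge c\Lambda$ cubes, and we discard one if this number is odd. □

**Proposition C.3.** *The lower bound of Theorem 2.1(ii) holds.*

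*Proof.* On the grid, $I(a)=\sum_{i=1}^k(r+1)^{i-1}ra_i$ takes exactly the values $0,\dots,|\mathcal A|-1$. Use (4) with $K=|\mathcal A|$ and (5) with $g=0$. The resulting greedy values shatter at least $cW^2D\log|\mathcal A|$ states.

Next use (4) with $K=(2w)^L/2$. The network $\psi_{2K}(y(x)/K)$ has depth $4L$, ignores the action, and equals $2\operatorname{dist}(y(x),\mathbb Z)$ at the states $x_{u,j}$. These networks shatter at least $cW^2D^2\log W$ states at threshold $1/2$. The larger of the two counts is at least half their sum. □

### C.3 Bounding the Regression Error

**Proposition C.4.** *Part (i) of Theorem 2.2 holds.*

*Proof.* For $Q,Q^\circ,Q'\in\overline{\mathcal F}$, put $Y=R+\zeta(Q')^\vee(X')$ and

$$h(Z)=(Q(X,A)-Y)^2-(Q^\circ(X,A)-Y)^2.$$

Then $|h|\le4B^2$, $\mathbb Eh^2\le16B^2\|Q-Q^\circ\|^2$, and

$$\mathbb Eh=\|Q-\mathcal T^*Q'\|^2-\|Q^\circ-\mathcal T^*Q'\|^2.$$

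The function $h$ is $CB$-Lipschitz in the values of $Q$, $Q^\circ$ and $(Q')^\vee$. By (F3) and Proposition C.1, the class of all such $h$ satisfies the hypothesis of (F4) with $v=C(\Lambda+\Lambda_0)$.

Choose an integer $\ell\le C_1(\log n)^{1/\eta}$ with $\beta_\ell\le n^{-2}$. We may assume $n\ge2\ell$, since otherwise the claim follows from $|\varepsilon_j|\le2B$. Split the indices into residue classes modulo $\ell$, and apply (F5) and (F4) to each class with $t=2\log n$. Averaging over the classes shows that, with probability at least $1-2/n$, all $h$ satisfy

$$|\mathbb P_nh-\mathbb Eh|\le\xi\|Q-Q^\circ\|+\xi^2,\qquad\xi^2=C_1B^2v(\log n)^{1+1/\eta}/n.$$

On this event take $Q=\widehat Q_j$ and $Q'=\widehat Q_{j-1}$, so that $\mathbb P_nh\le B^2/n\le\xi^2$. With $\delta^\circ=\|Q^\circ-\mathcal T^*Q'\|$, we get

$$\|\varepsilon_j\|^2-(\delta^\circ)^2\le\xi(\|\varepsilon_j\|+\delta^\circ)+2\xi^2.$$

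It follows that $\|\varepsilon_j\|^2\le3(\delta^\circ)^2+6\xi^2$, and we take the infimum over $Q^\circ$. The complementary event contributes at most $8B^2/n$ to the expectation.

With independent batches, condition on $\widehat Q_{j-1}$. Then $Q'$ is fixed, and $v=C\Lambda_0$ suffices. □

**Proposition C.5.** *Part (ii) of Theorem 2.2 holds.*

*Proof.* Take the cubes of Proposition C.2. Let all rewards be zero. Draw each state by choosing a cube uniformly and then a uniform point in it, regardless of the past. Draw actions independently and uniformly. Every $\mathcal T^*Q$ is then constant, so $\delta=0$.

Pair the cubes. From each pair choose the cube containing more of $X_1',\dots,X_n'$, taking the first in case of a tie. Let $U$ be the union of the chosen cubes. Apply Proposition C.2 with $\tau=\min_ig(A_i)$, which is positive almost surely. Set $\widehat Q_0=\dots=\widehat Q_{j-2}=0$ and $\widehat Q_{j-1}=Bf/2$. At every step before $j$ the empirical loss is zero, so these are exact minimizers.

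At step $j$ we have $Y_i=(\zeta B/2)1_U(X_i')$ and $\mathcal T^*\widehat Q_{j-1}\equiv t:=\zeta B/4$. Put $h=\mathbb P_nY-t\in[0,B/4]$.

The difference $\chi$ between the counts of two paired cubes is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$. With $\lambda=2n/m$, it satisfies $\mathbb E\chi^2=\lambda$ and $\mathbb E\chi^4\le\lambda+3\lambda^2$. Hölder's inequality gives $\mathbb E|\chi|\ge\lambda/\sqrt{1+3\lambda}$. Therefore

$$\mathbb Eh=\frac{\zeta B}2\cdot\frac m{4n}\,\mathbb E|\chi|\ge\frac{\zeta B}8\min\{1,\sqrt{m/(2n)}\}.\tag{6}$$

We now show that the fit inherits this bias. Add $h$ to the output bias of $\widehat Q_j$, before truncation. This increases $\widehat Q_j$ by a function $s$ with values in $[0,h]$. Where $s\ne h$, either $\widehat Q_j=-B$ or $\widehat Q_j\ge3B/4$, and hence $|\varepsilon_j|\ge B/2\ge|Y-t|$. The empirical loss cannot decrease by more than $B^2/n$, so

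$$-\frac{B^2}n\le\mathbb P_n\big[s^2+2s\varepsilon_j+2(h-s)(Y-t)\big]-2h^2\le2h\,\mathbb P_n|\varepsilon_j|-h^2.$$

Thus $h\le2\mathbb P_n|\varepsilon_j|+B/\sqrt n$. Since the pairs $(X_i,A_i)$ are independent, (F3) and Dudley's entropy integral give

$$\mathbb E\sup_{Q\in\overline{\mathcal F}}\Big|\mathbb P_n|Q-t|-\int|Q-t|\,d\mu\Big|\le CB\sqrt{\Lambda_0/n}.$$

Hence $\mathbb E\|\varepsilon_j\|\ge\mathbb E\int|\varepsilon_j|\,d\mu\ge\frac12\mathbb Eh-CB\sqrt{\Lambda_0/n}$, and (6) gives the claim. □

### C.4 Proofs of Theorems 2.1 and 2.2

*Proof.* Proposition C.1 gives both upper bounds of Theorem 2.1. Taking one point from each cube of Proposition C.2, with thresholds $1/2$, gives the lower bound in (i). Proposition C.3 gives the lower bound in (ii). Theorem 2.2 consists of Propositions C.4 and C.5. □
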